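# Why Are Estimated Portfolio Rules Biased? A Short Proof for Normal Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Zhou show that the three-fund rule, which includes the plug-in and minimum-variance rules, stays below the optimal Sharpe ratio when the number of assets $N$ grows in proportion to the sample size $T$. We give a short, self-contained proof in their setting of iid normal returns with $T>N\ge 2$. It replaces Wishart distribution theory by one symmetry: the null space of a $(T-1)\times T$ standard Gaussian matrix is a uniformly distributed line. The proof yields the exact distribution, the high-dimensional limit, and an explicit error bound that is uniform in the parameters. The same argument covers nonrandom combinations with the $1/N$ rule.

*JEL Classification:* C13, G11

*Keywords:* estimation risk; Sharpe ratio; three-fund rule; rotational symmetry; $1/N$.

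## 1. Introduction

An investor who follows Markowitz (1952) has to estimate means and covariances, and the errors are costly. DeMiguel, Garlappi and Uppal (2009) find that the resulting rules do not consistently outperform equal weights. Yuan and Zhou (2022) explain this with a theorem on the three-fund rule of Kan and Zhou (2007). They obtain the exact distribution of its Sharpe ratio, and show that the rule attains only a fraction of the optimum when $N/T$ has a limit in $(0,1)$. We take this result, their Propositions 1 and 2, as their main theorem.[^1]

The difficulty lies in the inverse of the sample covariance matrix, and earlier work handles it in three ways. Yuan and Zhou use moments of an inverse Wishart matrix up to the fourth order. Ao, Li and Zheng (2019) and Lu, Yang and Zhang (2024) treat the plug-in rule by random matrix theory. The shortest route known to us goes through stochastic representations, as in Kan, Wang and Zheng (2024), whose work is the closest to ours, and in Bodnar, Dette, Parolya and Thorsén (2019) and Kan, Lassance and Wang (2024). That route rests on the theory of partitioned Wishart matrices (Muirhead, 1982, Section 3.2) and on the multivariate $t$ law of regression coefficients (Kshirsagar, 1961; Dickey, 1967). The $t$ law is usually obtained by averaging a normal distribution over a Wishart matrix.

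In this paper, we remove that averaging step, and with it the need for Wishart theory. We make three contributions. First, we find the direction of the estimated portfolio by symmetry. We pad the data with artificial assets until exactly one portfolio, up to scale, has zero sample variance. In standardized coordinates its direction is uniform on a sphere, and the law of the estimated portfolio can be read from it. No density, matrix moment or spectral limit is computed. The only probabilistic inputs are that standard normal vectors are rotation invariant, that uncorrelated jointly normal vectors are independent, and the variance of a squared normal variable.

Second, we prove the limit as a finite-sample inequality. For iid normal returns and all $T>N\ge2$, the attained fraction of the optimal Sharpe ratio is within $6/\sqrt T+3/\sqrt N$ of its deterministic approximation in root mean square. Because the bound involves no parameters, we need not track how they change with $N$.

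Third, the same argument gives, in one statement, the exact and asymptotic Sharpe ratios of both combinations with the $1/N$ rule in Yuan and Zhou's Propositions 4–7. For completeness, we also prove their one-factor optimality result, with a correction to its rate.

Several ingredients are borrowed. The distribution in our Lemma 1 is classical, and for complex data the associated beta law is due to Reed, Mallett and Brennan (1974). The Sharpe ratio is written as a cosine in Pav (2014), among others, and the inverse covariance matrix is expressed through regressions in Stevens (1998). Closest in method is Phillips (1989), who derives Cauchy laws for matrix quotients by invariance. That corresponds to a regression with a square design. Our addition is the padding argument for rectangular designs, which we have not seen elsewhere, and the resulting proof and bound. We do not treat non-normal estimation errors, estimated combination coefficients, or Yuan and Zhou's separate strategy for $N>T$ (their Proposition 8).

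Section 2 presents the main theorem. Section 3 turns to the one-factor model, and Section 4 to the combination rules. Section 5 concludes, and the appendix contains the proofs.

[^1]: Proposition numbers and our comments on their statements refer to the January 2022 version. A later version appeared in the *Journal of Financial and Quantitative Analysis*.

## 2. Bias of the three-fund rule

Let the excess returns $R_1,\dots,R_T$ be iid $N(\mu,\Sigma)$, with $\mu\ne0$, $\Sigma$ positive definite and $T>N\ge2$. Put $\eta=N/T$. Let $\hat\mu$ be the sample mean and $\hat\Sigma$ the sample covariance matrix with divisor $T-1$. For nonrandom $\gamma>0$ and $\lambda\in[0,1]$, the three-fund rule is

$$\hat w_\lambda=\frac{1-\lambda}{\gamma}\hat\Sigma^{-1}\hat\mu+\lambda\hat\Sigma^{-1}1_N .$$

A portfolio $w$ has Sharpe ratio $SR(w)=w^\top\mu/(w^\top\Sigma w)^{1/2}$, whose maximum is $SR=(\mu^\top\Sigma^{-1}\mu)^{1/2}$. We write $SR_\lambda=SR(\hat w_\lambda)$. The global minimum-variance (GMV) portfolio has variance $\sigma_g^2=1/(1_N^\top\Sigma^{-1}1_N)$ and Sharpe ratio $SR_g=\sigma_g\,\mu^\top\Sigma^{-1}1_N$.

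Throughout, $|z|$ is the Euclidean length, $\cos(a,z)=a^\top z/(|a||z|)$, and $\|Y\|_2=(EY^2)^{1/2}$. A matrix is *standard Gaussian* if its entries are iid $N(0,1)$.

We first standardize the data. Stack the vectors $\Sigma^{-1/2}(R_t-\mu)$ as rows, and multiply on the left by an orthogonal matrix with first row $1_T^\top/\sqrt T$. The product is again standard Gaussian. Call its first row $\sqrt T X^\top$ and the remaining $(T-1)\times N$ block $G$. Then

$$\hat\mu=\mu+\Sigma^{1/2}X,\qquad \hat\Sigma=\Sigma^{1/2}W\Sigma^{1/2},\qquad W=\frac{G^\top G}{T-1},\tag{1}$$

where $X\sim N(0,I_N/T)$ is independent of $G$. Define

$$\mu_*=\Sigma^{-1/2}\mu,\qquad m=(1-\lambda)\mu_*+\lambda\gamma\Sigma^{-1/2}1_N,\qquad v=m+(1-\lambda)X .$$

Then $v\neq0$ almost surely and $\gamma\Sigma^{1/2}\hat w_\lambda=W^{-1}v$, so

$$SR_\lambda=SR\cdot\cos(\mu_*,W^{-1}v).\tag{2}$$

The parameters enter through

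$$\begin{aligned}
p&=\mu_*^\top m=(1-\lambda)SR^2+\lambda\gamma\sigma_g^{-1}SR_g,\\
|m|^2&=(1-\lambda)^2SR^2+2\lambda(1-\lambda)\gamma\sigma_g^{-1}SR_g+\lambda^2\gamma^2\sigma_g^{-2},\\
\kappa&=(SR^2|m|^2-p^2)^{1/2}=\lambda\gamma\sigma_g^{-1}(SR^2-SR_g^2)^{1/2}.
\end{aligned}$$

By (2), we only need to know how $W^{-1}$ acts on one vector.

**Lemma 1:** *Fix $v\ne0$ and put $e=v/|v|$. Let $x\sim N(0,I_{T-N+1})$, $y\sim N(0,I_N-ee^\top)$ and $Q\sim\chi^2_{T-N}$ be independent. Then*

$$W^{-1}v=_d\frac{T-1}{Q}\,\frac{|v|}{|x|}\,u,\qquad u=|x|\,e+y.\tag{3}$$

In words, take a standard normal vector in $\mathbb R^T$, merge $T-N+1$ of its coordinates into the target direction $e$, and leave the other $N-1$ as noise. The target receives a share of about $1-\eta$ of the squared length. This is the source of the factor $\sqrt{1-\eta}$ below.

Our $v$ is random but independent of $W$, so the lemma applies conditionally on $v$. This gives the exact distribution.

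**Proposition 1:** *Under the assumptions of this section, let $\phi$ be the angle between $\mu_*$ and $v\sim N(m,(1-\lambda)^2I_N/T)$. Then*

$$SR_\lambda=_d SR\cdot\frac{\sqrt U\cos\phi+Z\sin\phi}{\sqrt{U+Z^2+V}},\tag{4}$$

*where $U\sim\chi^2_{T-N+1}$, $V\sim\chi^2_{N-2}$, $Z\sim N(0,1)$ and $\phi$ are independent. If $m\ne0$, then also $SR_\lambda=_dA/B^{1/2}$, where*

$$A=(pe_1+\kappa e_2)^\top W^{-1}\Big(e_1+\frac{1-\lambda}{|m|}X\Big),\qquad B=\big|W^{-1}\big(|m|e_1+(1-\lambda)X\big)\big|^2,\tag{5}$$

*and $e_1,e_2$ are the first two coordinate vectors.*

Multiplying out (5) gives Yuan and Zhou's Proposition 1 term by term. Formula (4) describes the same law without a random matrix. The error in the mean enters only through $\phi$, and the error in the covariance matrix only through $(U,V,Z)$.

**Proposition 2:** *Under the assumptions of this section,*

$$\Big\|\frac{SR_\lambda}{SR}-\tau_\lambda\Big\|_2\le\frac{6}{\sqrt T}+\frac{3}{\sqrt N},\qquad \tau_\lambda=\frac{p\,\sqrt{1-\eta}}{SR\sqrt{|m|^2+(1-\lambda)^2\eta}},\tag{6}$$

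*and $|\tau_\lambda|\le\sqrt{1-\eta}<1$. In particular, if $T\to\infty$, $N/T$ has a limit in $(0,1)$ and $SR$ stays bounded, then*

$$SR_\lambda=\tau_\lambda SR+O_p(T^{-1/2}).\tag{7}$$

Equation (7) is Yuan and Zhou's Proposition 2, in which $SR$ is treated as a constant. Two details differ from the printed statement.

First, the expression they label $\tau_\lambda$ equals our $\tau_\lambda SR$. It is the limit of $SR_\lambda$ itself, as their proof and their Corollary 3 confirm.

Second, we evaluate $\tau_\lambda$ at $N/T$ rather than at its limit $\eta_0$. Since $|\partial\tau_\lambda/\partial\eta|\le1/(2\eta(1-\eta))$, using $\eta_0$ adds an error $O(|N/T-\eta_0|)$. The GMV formula below shows that this term cannot be dropped when $N/T$ converges slowly.

Setting $\lambda=0$ and $\lambda=1$ gives the two familiar special cases.

**Corollary 1:** *For the plug-in and estimated GMV rules, Proposition 2 holds with, respectively,*

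$$\tau_0=\sqrt{\frac{1-\eta}{1+\eta/SR^2}},\qquad \tau_1=\frac{SR_g}{SR}\sqrt{1-\eta}.$$

We have not optimized the constants in (6). In small samples, (4) is the more informative statement.

## 3. Optimality of $1/N$ with one factor

This section involves no estimation and does not need normality. Suppose that

$$R_i=\beta_iR_q+\varepsilon_i,\qquad i=1,\dots,N,\tag{8}$$

where $i$ indexes assets and $R_q$ is the excess return on the tangency portfolio. It has mean $\mu_q>0$ and standard deviation $\sigma_q$, so $SR=\mu_q/\sigma_q$. The $\varepsilon_i$ have mean zero and are uncorrelated with $R_q$. Let $\bar\beta$ be the average beta and $\nu_N$ the variance of the average of the $\varepsilon_i$. Denote the mean, standard deviation and Sharpe ratio of the $1/N$ rule by $\mu_{1/N}$, $\sigma_{1/N}$ and $SR_{1/N}$.

**Proposition 3:** *Under (8), if $\bar\beta>0$, then*

$$SR_{1/N}=SR\,\Big(1+\frac{\nu_N}{\bar\beta^2\sigma_q^2}\Big)^{-1/2}.\tag{9}$$

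*If also $\mu_q$ and $\sigma_q$ are fixed, $\bar\beta\to\beta_0>0$ and $\nu_N\to0$, then $SR_{1/N}\to SR$, and the gap is of exact order $\nu_N$.*

This is Yuan and Zhou's own calculation, carried out without approximation. It shows that their rate $O(N^{-1/2})$ holds precisely when $\nu_N=O(N^{-1/2})$.

Their assumption $\nu_N\to0$ alone does not give that rate. Take all $\beta_i=1$, $\varepsilon_1=0$ and $\varepsilon_i=z_i+f/\sqrt{\log i}$ for $i\ge2$, where $f,z_2,z_3,\dots$ are iid $N(0,1)$ and independent of $R_q$. Then asset 1 is the tangency portfolio and $\nu_N\sim1/\log N$.

## 4. Beating the $1/N$ when $N<T$

We return to the assumptions of Section 2 and consider

$$\hat w=\hat\Sigma^{-1}(c_1\hat\mu+c_21_N)+w_0,$$

where the scalars $(c_1,c_2)\neq(0,0)$ and the portfolio $w_0$ are nonrandom. In this section, put

$$m=\Sigma^{-1/2}(c_1\mu+c_21_N),\qquad v=m+c_1X,\qquad s^2=|m|^2+c_1^2\eta,\qquad h=\Sigma^{1/2}w_0 .$$

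**Proposition 4:** *Under the assumptions of Section 2, $SR(\hat w)=_dSR\cdot\cos(\mu_*,z+h)$, where $z$ is the right-hand side of (3), drawn conditionally on $v$. If $T\to\infty$ and $N/T$ has a limit in $(0,1)$, then*

$$SR(\hat w)=\frac{\mu_*^\top\big(h+m/(1-\eta)\big)}{D}+SR\cdot O_p(T^{-1/2}),\qquad D^2=|h|^2+\frac{2h^\top m}{1-\eta}+\frac{s^2}{(1-\eta)^3}.\tag{10}$$

Now take $w_0=(1-\lambda)1_N/N$. For the GMV combination, $(c_1,c_2)=(0,\lambda)$, the leading term in (10) is

$$\frac{\lambda\sigma_g^{-1}SR_g/(1-\eta)+(1-\lambda)\mu_{1/N}}{\big((1-\lambda)^2\sigma_{1/N}^2+2\lambda(1-\lambda)/(1-\eta)+\lambda^2\sigma_g^{-2}/(1-\eta)^3\big)^{1/2}}.\tag{11}$$

For the plug-in combination of Tu and Zhou (2011), $(c_1,c_2)=(\lambda,0)$, it is

$$\frac{\lambda SR^2/(1-\eta)+(1-\lambda)\mu_{1/N}}{\big((1-\lambda)^2\sigma_{1/N}^2+2\lambda(1-\lambda)\mu_{1/N}/(1-\eta)+\lambda^2(SR^2+\eta)/(1-\eta)^3\big)^{1/2}}.\tag{12}$$

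These are the expressions in Yuan and Zhou's Propositions 5 and 7, again read as limits of the Sharpe ratio itself. We also recover their optimal coefficient for (12), which depends on population parameters.

**Corollary 2:** *If $0<SR_{1/N}<SR$, then (12) is maximized at the $\lambda^*\in(0,1)$ given by*

$$\frac{1-\lambda^*}{\lambda^*}=\frac{\eta\,SR_{1/N}(1+SR^2)}{(1-\eta)^2\sigma_{1/N}(SR^2-SR_{1/N}^2)},$$

*and the maximum is strictly greater than $SR_{1/N}$.*

## 5. Conclusion

With iid normal returns and $N<T$, the bias of the three-fund rule comes from two independent changes of direction. Estimating the mean adds spherical noise to the target. Estimating the covariance matrix then turns the result through the angle between a uniform direction in $\mathbb R^T$ and a fixed subspace of dimension $T-N+1$. Once the second angle is identified by symmetry, Yuan and Zhou's theorem follows from the concentration of the length of a normal vector.

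## A. Proofs

**Proof of Lemma 1:** Since $GO=_dG$ for every orthogonal $O$, we may rotate and rescale so that $v=e_1$. We identify $e_1^\perp$ with $\mathbb R^{N-1}$.

*Step 1: regression.* Write $G=[g,H]$, where $g$ is the first column. Let $L=(H^\top H)^{-1}H^\top$, and let $M=I-HL$ be the residual projection, which has rank $T-N$. We have $g-HLg=Mg$ and $G^\top Mg=|Mg|^2e_1$. Hence

$$W^{-1}e_1=\frac{T-1}{|Mg|^2}\begin{pmatrix}1\\-Lg\end{pmatrix}.\tag{A.1}$$

Because $LM=0$, the vectors $Lg$ and $Mg$ are independent given $H$. So $Q=|Mg|^2$ is $\chi^2_{T-N}$ and independent of $(H,Lg)$. It remains to show that $-Lg=_dy/|x|$.

*Step 2: padding.* Let $F$ be a standard Gaussian $(T-1)\times(T-N+1)$ matrix independent of $H$. Then $[F,H]$ is standard Gaussian of size $(T-1)\times T$. Its null space is almost surely a line, and the law of this line is rotation invariant.

Choose one of the two unit vectors on the line by a fair coin, and multiply it by an independent $\chi_T$ length. The result is a standard normal vector $(x,y)\in\mathbb R^{T-N+1}\times\mathbb R^{N-1}$. The equation $Fx+Hy=0$ is equivalent to

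$$MFx=0,\qquad y=-LFx .$$

Thus the null space of $MF$ is also a line, and $\xi=x/|x|$ is one of its two unit vectors, chosen by a fair coin.

Given $H$, the matrices $MF$ and $LF$ are independent, again because $LM=0$. Hence $\xi$ is independent of $LF$ given $H$. For each fixed unit vector $\xi_0$, the law of $LF\xi_0$ given $H$ is $N(0,LL^\top)$, which is also the law of $Lg$ given $H$. Therefore

$$y/|x|=-LF\xi=_d-Lg .$$

Substituting in (A.1) gives (3). □

**Proof of Proposition 1:** Let $a=\mu_*/SR$. By (2) and Lemma 1, $SR_\lambda/SR=_d\cos(a,u)$. Given $v$, write $a=e\cos\phi+e'\sin\phi$ with $e'$ a unit vector orthogonal to $e$. Put $U=|x|^2$, $Z=y^\top e'$ and $V=|y|^2-Z^2$. Given $v$, these variables are independent and have the stated laws, so they are independent of $v$ too. Now $a^\top u=\sqrt U\cos\phi+Z\sin\phi$ and $|u|^2=U+Z^2+V$, which gives (4).

The joint law of $(W,X)$ is the same in every orthonormal basis. If $m\ne0$, choose a basis in which $m=|m|e_1$ and $\mu_*=(pe_1+\kappa e_2)/|m|$. In this basis (2) reads $A/B^{1/2}$. □

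**Proof of Proposition 2:** We use two elementary inequalities. If $z\sim N(b,\sigma^2I_d)$ and $s^2=|b|^2+d\sigma^2>0$, then $E|z|^2=s^2$ and $\operatorname{var}(|z|^2)=4\sigma^2|b|^2+2d\sigma^4\le4\sigma^2s^2$. Since $\big||z|-s\big|\le\big||z|^2-s^2\big|/s$,

$$\big\||z|-s\big\|_2\le2\sigma.\tag{A.2}$$

Next, for any unit vector $a$, any $z\ne0$, $s>0$ and real $c$, comparing both $\cos(a,z)$ and $c/s$ with $a^\top z/s$ gives

$$\Big|\cos(a,z)-\frac cs\Big|\le\frac{\big||z|-s\big|+|a^\top z-c|}{s}.\tag{A.3}$$

Let $a=\mu_*/SR$, so that $SR_\lambda/SR=_d\cos(a,u)$ by (2) and Lemma 1. We apply (A.3) twice.

*The mean.* Take $z=v$, $c=a^\top m$, $\sigma=(1-\lambda)/\sqrt T$ and $s^2=|m|^2+N\sigma^2$. Here $s>0$, because $m\neq0$ when $\lambda=1$. By (A.2) and $\|a^\top v-c\|_2=\sigma$,

$$\Big\|\cos(a,v)-\frac{a^\top m}{s}\Big\|_2\le\frac{3\sigma}{s}\le\frac3{\sqrt N}.\tag{A.4}$$

*The covariance matrix.* Condition on $v$. As $|u|=|(x,y)|$, inequality (A.2) gives $\big\||u|-\sqrt T\big\|_2\le2$. It also gives $\big\||x|-\sqrt{T-N}\big\|_2\le3$, because $\sqrt{T-N+1}-\sqrt{T-N}\le1$. Moreover, $a^\top u=|x|\cos(a,v)+a^\top y$ with $\|a^\top y\|_2\le1$. Applying (A.3) to $u$, with $\sqrt T$ in place of $s$ and $c=\sqrt{T-N}\cos(a,v)$, yields

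$$\big\|\cos(a,u)-\sqrt{1-\eta}\,\cos(a,v)\big\|_2\le\frac{2+3+1}{\sqrt T}.\tag{A.5}$$

This holds for every $v$, and hence unconditionally.

With $s$ as in (A.4), we have $\tau_\lambda=\sqrt{1-\eta}\,a^\top m/s$. So (A.4), (A.5) and the triangle inequality give (6). The bound on $|\tau_\lambda|$ follows from $|a^\top m|\le s$, and (7) follows from Chebyshev's inequality. □

**Proof of Proposition 3:** Averaging (8) gives $\mu_{1/N}=\bar\beta\mu_q$ and $\sigma_{1/N}^2=\bar\beta^2\sigma_q^2+\nu_N$, which proves (9). The second claim follows from $1-(1+t)^{-1/2}\sim t/2$ as $t\to0$. □

**Proof of Proposition 4:** By (1), $\Sigma^{1/2}\hat w=W^{-1}v+h$. The exact law then follows from Lemma 1, with

$$z=\frac{T-1}{Q}\Big(v+\frac{|v|}{|x|}\,y\Big),\qquad |z|=\frac{T-1}{Q}\,\frac{|v||u|}{|x|}.$$

By (A.2), up to errors $O_p(T^{-1/2})$, both $Q/(T-1)$ and $|x|^2/T$ equal $1-\eta$, and both $|u|^2/T$ and $|v|/s$ equal $1$. For any nonrandom vector $f$, we also have $\|f^\top(v-m)\|_2\le|f|s/\sqrt N$ and $\|f^\top y\|_2\le|f|$. Hence

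$$f^\top z=\frac{f^\top m}{1-\eta}+|f|\,s\,O_p(T^{-1/2}),\qquad |z|^2=\frac{s^2}{(1-\eta)^3}+s^2O_p(T^{-1/2}).\tag{A.6}$$

Since $|m|\le s$,

$$D^2\ge\Big|h+\frac m{1-\eta}\Big|^2+\frac{\eta s^2}{(1-\eta)^3}.$$

It follows that $s$ and $|h|$ are $O(D)$, and that the leading term in (10) is at most $SR$ in absolute value. Taking $f=h$ and $f=\mu_*$ in (A.6) now gives

$$|z+h|^2=D^2\big(1+O_p(T^{-1/2})\big),\qquad \mu_*^\top(z+h)=\mu_*^\top\Big(h+\frac m{1-\eta}\Big)+SR\cdot D\cdot O_p(T^{-1/2}).$$

Dividing the second expression by the square root of the first proves (10). □

**Proof of Corollary 2:** Put $S=SR_{1/N}$, $t=\lambda/(1-\eta)$, $r=(1-\lambda)\sigma_{1/N}+tS$ and $k=(SR^2+\eta)/(1-\eta)$, so that $k>SR^2>S^2$. Expression (12) equals the left-hand side of

$$\frac{rS+t(SR^2-S^2)}{\big(r^2+t^2(k-S^2)\big)^{1/2}}\le\Big(S^2+\frac{(SR^2-S^2)^2}{k-S^2}\Big)^{1/2},$$

which is the Cauchy–Schwarz inequality. The right-hand side exceeds $S$. Equality holds when $r/t=S(k-S^2)/(SR^2-S^2)$, that is, when

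$$\frac{(1-\lambda)\sigma_{1/N}}{t}=\frac{S(k-SR^2)}{SR^2-S^2}.$$

Since $k-SR^2=\eta(1+SR^2)/(1-\eta)$, this is the stated equation for $\lambda^*$. □
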